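\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}

\title{\bf The Two-Point Oracle Complexity of Model-free LQR:\\ A High-Gain Probing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many two-point cost queries are needed to learn an $\epsilon$-optimal Linear Quadratic Regulator (LQR) when one-point queries are cheap. The learner sees only rollout costs; the dynamics, the weights and the random initial states are hidden. Consider controllable systems with $n$ states and $m$ independent inputs, $2\le m<n$. We show that $nm+m(m+1)/2+1$ two-point queries suffice \emph{at every accuracy}, together with $\Oh(\log(1/\epsilon)\log\log(1/\epsilon))$ one-point queries. With fewer than $nm$ two-point queries, every algorithm needs $\Omega(1/\epsilon)$ one-point queries. The gains we query have a fixed stability margin but large costs, and we prove that large costs are unavoidable. If queries must have cost at most $\xi\ge\mathrm{polylog}(1/\epsilon)$, then with the same one-point budget the optimal number of two-point queries is $\Theta(1+\log(1/\epsilon)/\log\xi)$.
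\end{abstract}

\section{Introduction}

Derivative-free methods for LQR learn a feedback gain from the costs of rollouts \cite{fazel,malik}. Their speed depends on whether an initial state can be reused. A one-point query runs one gain from a fresh random state, while a two-point query runs two gains from the same random state. Random search needs $\widetilde\Oh(1/\epsilon^2)$ queries of the first kind \cite{malik}, but only $\Oh(\log(1/\epsilon))$ of the second \cite{mohammadi}.

Reproducing an initial state is often the expensive part of an experiment. Toso, Wang and Anderson \cite{toso} proposed to count two-point queries separately and to replace as many as possible by one-point queries. Their variance-reduced method uses $\Oh(\log(1/\epsilon)^{\beta})$ two-point queries and $\Oh(\log(1/\epsilon)^{3-2\beta})$ queries in total, for $\beta\in(0,1)$. Their analysis assumes an oracle that returns the expected cost, so that two one-point answers reproduce a two-point answer. For sampled costs the two kinds of query are inequivalent, and the question behind their proposal remains:

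\emph{If only polylogarithmically many one-point queries are allowed, how few two-point queries are enough to solve the model-free LQR problem?}

\medskip\noindent\textbf{Our Contributions:} We answer this question for the sampled oracle. Let $d=nm$ and $p=d+m(m+1)/2+1$.
\begin{itemize}
\item We give an algorithm that uses $p$ two-point queries at every accuracy and $\widetilde\Oh(\log(1/\epsilon))$ one-point queries (Theorem~\ref{thm:conv}). With high probability, all the gains it queries are stabilizing (Theorem~\ref{thm:stab}).
\item Both counts are nearly optimal (Theorem~\ref{thm:lower}). Fewer than $d$ two-point queries force $\Omega(1/\epsilon)$ one-point queries. Any bounded number of two-point queries forces $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ one-point queries.
\item If queries must have cost at most $\xi\ge\mathrm{polylog}(1/\epsilon)$, the optimal two-point count is $\Theta(1+\log(1/\epsilon)/\log\xi)$ (Corollary~\ref{cor:main}).
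\end{itemize}

\noindent\textbf{Main result overview:} A single finite-difference gradient takes $d$ two-point queries. About that many solve the whole problem, and fewer do not. The two oracles have different jobs. One-point queries learn the dynamics accurately enough that a very large rank-one gain can be applied without losing stability. Under such a gain the hidden initial state enters the cost almost entirely through one scalar factor. A two-point query cancels that factor and returns a nearly noiseless equation for the optimal gain.

\subsection{Related Work}

\noindent\textbf{Model-free LQR:} Fazel et al.\ \cite{fazel} proved global convergence of policy gradient, and Malik et al.\ \cite{malik} formulated the oracles used here. Table~\ref{tab} lists the closest bounds. Li and Xie \cite{li} recently obtained polylogarithmic dependence on the confidence level with two-point queries. Moghaddam et al.\ \cite{moghaddam} reach $\widetilde\Oh(1/\epsilon)$ without two-point queries, but they observe states and perturb individual inputs. We know of no earlier bound for the mixed sampled oracle.

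\medskip\noindent\textbf{High-gain feedback:} Large gains that leave the closed-loop poles in place are classical in geometric control \cite{wonham,willems}. We use them to take measurements. Our equal-cost pairs come from completing the square in the policy improvement step of \cite{hewer}. Amplifying the current error before each noisy measurement is an idea from feedback communication \cite{sk}.

\begin{table}[t]
\centering\small
\caption{Queries needed for an $\epsilon$-optimal gain at fixed confidence. The row for \cite{toso} assumes exact expected costs. The last column bounds the cost of the queried gains.}\label{tab}
\begin{tabular}{lccc}\hline
\textbf{Method}&\textbf{One-point}&\textbf{Two-point}&\textbf{Query cost}\\\hline
Malik et al.\ \cite{malik}&$\widetilde\Oh(1/\epsilon^2)$&$0$&$\Oh(1)$\\
Malik et al.\ \cite{malik}, Li and Xie \cite{li}&$0$&$\widetilde\Oh(1/\epsilon)$&$\Oh(1)$\\
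Mohammadi et al.\ \cite{mohammadi}&$0$&$\Oh(\log(1/\epsilon))$&$\Oh(1)$\\
Toso et al.\ \cite{toso}&$\Oh(\log(1/\epsilon)^{3-2\beta})$&$\Oh(\log(1/\epsilon)^\beta)$&$\Oh(1)$\\\hline
This paper&$\widetilde\Oh(\log(1/\epsilon))$&$\Theta(1+\log(1/\epsilon)/\log\xi)$&$\xi\ge\mathrm{polylog}(1/\epsilon)$\\
This paper&$\widetilde\Oh(\log(1/\epsilon))$&between $d$ and $p$&$\mathrm{poly}(1/\epsilon)$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Discrete-time Linear Quadratic Regulator}

Let $x_{\tau+1}=Ax_\tau+Bu_\tau$ with $x_\tau\in\R^n$ and $u_\tau\in\R^m$. Write $M=[A\ B]$, $A_K=A-BK$ and $\mathcal K=\{K:\rho(A_K)<1\}$. For $K\in\mathcal K$ and $u_\tau=-Kx_\tau$, define $P_K$ and $C(K)$ by
\[
x_0^\top P_Kx_0=\sum_{\tau\ge0}\big(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\big),\qquad C(K)=\E_{x_0\sim\mathcal X_0}\,x_0^\top P_Kx_0 .
\]
Let $K^*$ be the optimal gain, $P^*=P_{K^*}$ and $H^*=R+B^\top P^*B$. A gain is $\epsilon$-optimal if $C(K)-C(K^*)\le\epsilon$. The sublevel sets are $\mathcal G_\xi=\{K\in\mathcal K:C(K)\le\xi\}$.

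\begin{assumption}\label{as:class}
The unknown tuple $(A,B,Q,R)$ lies in a known compact set $\mathcal P$. For every member of $\mathcal P$, the pair $(A,B)$ is controllable, $B$ has rank $m$, $Q,R\succ0$, and a given gain $K_0$ is stabilizing.
\end{assumption}

\begin{assumption}\label{as:noise}
The law $\mathcal X_0$ may be unknown. For a known $\nu$, it satisfies $\E\|x_0\|^4\le\nu$ and $\Pr(|g^\top x_0|\le s)\le\nu s$ for all unit vectors $g$ and all $s>0$.
\end{assumption}

Nondegenerate Gaussian laws satisfy Assumption~\ref{as:noise}. It implies that $\Sigma=\E x_0x_0^\top$ obeys $(8\nu^2)^{-1}I\preceq\Sigma\preceq\sqrt\nu I$. Constants in $\Oh(\cdot)$ and $\lesssim$ depend only on $\mathcal P$, $K_0$ and $\nu$. Replacing $M$ by $-M$ changes no cost, so we take $\mathcal P$ to be closed under this sign change.

The Riccati equation says that, for every $\zeta=(x,u)$,
\begin{equation}\label{eq:riccati}
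x^\top Qx+u^\top Ru+(M\zeta)^\top P^*M\zeta-x^\top P^*x=(u+K^*x)^\top H^*(u+K^*x).
\end{equation}
Put $c^*=\tr H^*$ and call $\theta^*=(M,K^*,H^*/c^*)$ the \emph{model} of the instance. To any triple $\theta=(M,K,H)$ we attach the weight $W=[K\ I]^\top H[K\ I]$. Summing \eqref{eq:riccati} along the trajectory $\zeta_\tau=(x_\tau,u_\tau)$ of a gain $G\in\mathcal K$ gives
\begin{equation}\label{eq:excess}
x_0^\top P_Gx_0=x_0^\top P^*x_0+c^*\sum_{\tau\ge0}\zeta_\tau^\top W^*\zeta_\tau .
\end{equation}

\subsection{Zeroth-Order Oracles}

Every query draws a new independent $x_0\sim\mathcal X_0$, which is not revealed:
\[
\textbf{One-point: } K\mapsto x_0^\top P_Kx_0,\qquad
\textbf{Two-point: } (K,K')\mapsto(x_0^\top P_Kx_0,\ x_0^\top P_{K'}x_0).
\]
A gain outside $\mathcal K$ returns $\infty$. An algorithm has \emph{budget} $(N_1,N_2)$ if it makes at most $N_1$ one-point and $N_2$ two-point queries. It may randomize, and it may interleave the queries adaptively.

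\section{A High-Gain Algorithm for Model-free LQR}

Let $m\ge2$ and $n\ge3$. The algorithm first selects a reference model $\bar\theta=(\bar M,\bar K,\bar H)$ near $\theta^*$, and then refines an estimate $\hat\theta$. Let $\mathcal Y$ be the orthogonal complement of $\spn\{[I\ 0],\bar M\}$ in $\R^{n\times(n+m)}$. Near $\bar\theta$ we use the coordinates $\theta=(Y,\vartheta)$, where
\[
M=\alpha_0[I\ 0]+\alpha_1(\bar M+Y),\qquad Y\in\mathcal Y,\qquad\vartheta=(\alpha_0,\alpha_1,K,H).
\]
Since $H$ is symmetric with trace one, $\vartheta$ has $p$ coordinates. The \emph{error at scale} $h\in(0,1]$ is
\[
e=(E,\ \vartheta^*-\hat\vartheta),\qquad E=(Y^*-\hat Y)/h .
\]

\begin{definition}\label{def:probe}
A \emph{probe} for a model $(M,K,H)$ is a triple $(g,F,v)\in\R^n\times\R^{m\times n}\times\R^m$ with
\[
\|g\|=1,\quad v\ne0,\quad g^\top B\ne0,\quad g^\top Bv=0,\quad g^\top A_F=0,\quad\rho(A_F)<1,
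\]
such that, for some symmetric $S$ and some $j>0$,
\begin{equation}\label{eq:match}
\zeta^\top W\zeta+(M\zeta)^\top SM\zeta=X^\top SX+jw^2\quad\text{for all }\zeta=(X,-FX+vw),\ X\perp g,\ w\in\R .
\end{equation}
\end{definition}

The closed loop of $F+svg^\top$ maps into $g^\perp$ and agrees there with $A_F$. It is therefore stable for every $s\in\R$. Condition \eqref{eq:match} says that, on $g^\perp$, the gain $F$ cannot be improved in the input direction $v$.

A probe for $\bar\theta$ and a number $\mu\neq\pm1$ define a pair of \emph{twin gains} $(G,G')$, which depend on $\hat\theta$ and $h$. Let $\Pi=I-gg^\top$, $D=\Pi+hgg^\top$ and $b=\hat B^\top g/\|\hat B^\top g\|^2$. First adapt the probe to the current estimate:
\[
\hat F=F+bg^\top(\hat A-\hat BF),\quad\hat v=v-bg^\top\hat Bv,\quad
Z=\begin{bmatrix}D\\-\hat FD-\hat vg^\top\end{bmatrix},\quad\tilde A=\hat MZ .
\]
Let $\hat P$ solve $\hat P=Z^\top\hat WZ+\tilde A^\top\hat P\tilde A$, and set
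\begin{equation}\label{eq:twin}
a=\begin{bmatrix}0\\\hat v+h\mu b\end{bmatrix},\quad f=\mu g+\Pi\hat Ma,\quad
k=-2\,\frac{Z^\top\hat Wa+\tilde A^\top\hat Pf}{a^\top\hat Wa+f^\top\hat Pf},\quad Z'=Z+ak^\top .
\end{equation}
The gains $-G$ and $-G'$ are the lower blocks of $ZD^{-1}$ and $Z'D^{-1}$. In particular $G=\hat F+\hat vg^\top/h$. The vector $k$ is chosen so that $P_G=P_{G'}$ when $\hat\theta=\theta^*$.

Lemma~\ref{lem:read} below shows that the relative cost difference of a twin pair is close to a known function $\Gamma(\hat\theta,e)$, which we call its \emph{reading}. Lemma~\ref{lem:ident} provides $q=\dim\mathcal Y+p$ pairs whose readings $\Gamma_1,\dots,\Gamma_q$ have an invertible Jacobian $\mathcal D(\hat\theta)$ in $e$ at $e=0$. Given measured relative differences $r\in\R^q$, the Newton step is
\begin{equation}\label{eq:newton}
(\hat E,\hat u)=\mathcal D(\hat\theta)^{-1}r,\qquad\hat Y\leftarrow\hat Y+h\hat E,\qquad\hat\vartheta\leftarrow\hat\vartheta+\hat u .
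\end{equation}
In Algorithm~\ref{alg}, $\kappa$ is a small constant attached to $\bar\theta$. If $\|\hat\theta-\bar\theta\|$ ever exceeds $2\kappa$, the algorithm stops and returns $K_0$.

\begin{algorithm}[ht]
\caption{LQR via High-Gain Probing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K_0$, $\epsilon$, $\delta$, $\xi$, $L$.
\State Select $\bar\theta$ by Lemma~\ref{lem:loc}; set $\hat\theta\leftarrow\bar\theta$ and $h\leftarrow\kappa^2$.\Comment{one-point}
\While{$h>4^{-L}$}
\State Estimate $C(G_i)$ and $C(G_i')$, $i\le q$, to relative accuracy $\kappa^2$.\Comment{one-point}
\State Apply \eqref{eq:newton} with $r_i=\hat C(G_i')/\hat C(G_i)-1$; set $h\leftarrow h/2$.
\EndWhile
\State Set $h\leftarrow2^{-L}$. Query $(G_i,G_i')$ once for each $i\le p$, obtaining $(y_i,y_i')$.\Comment{two-point}
\State $\hat\vartheta\leftarrow\hat\vartheta+\arg\min_{\|u\|\le\kappa}\sum_{i\le p}\big(\Gamma_i(\hat\theta,(0,u))+1-y_i'/y_i\big)^2$; set $\eta\leftarrow h^{1/2}$.
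\While{$\eta>\epsilon$}
\State Query $(G_i,G_i')$ once for each $i\le q$; apply \eqref{eq:newton} with $r_i=y_i'/y_i-1$.\Comment{two-point}
\State Set $\eta\leftarrow\eta h^{1/10}$, and then $h\leftarrow\max\{h^{6/5},\xi^{-1/5}\}$.
\EndWhile
\State \textbf{Output} $K_{\rm out}:=\hat K$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

Three auxiliary results describe what a twin pair measures, why these measurements determine the model, and how to get started.

\begin{lemma}[Twin measurements]\label{lem:read}
Fix a probe for $\bar\theta$ and $\mu\ne\pm1$. There are a number $\bar\rho<1$ and a known analytic function $\Gamma$ with $\Gamma(\hat\theta,0)=0$, such that the following hold whenever $\|\hat\theta-\bar\theta\|$, $\|e\|$ and $h$ are small enough.
\begin{enumerate}
\item[(i)] $\|A_G^\tau\|\lesssim h^{-1}\bar\rho^{\,\tau}$ and $\|P_G\|\lesssim h^{-2}$, and likewise for $G'$.
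\item[(ii)] $C(G')/C(G)-1=\Gamma(\hat\theta,e)+\Oh(h)$.
\item[(iii)] If $\|x_0\|^2\le h^{-1/4}(g^\top x_0)^2$, the two-point answer satisfies $y'/y-1=\Gamma(\hat\theta,e)+\Oh(h^{3/4}\|e\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:read}.\end{proof}

\begin{lemma}[Identifiability]\label{lem:ident}
For the model $\bar\theta$ of every instance in $\mathcal P$, there are $q$ twin pairs for which $\mathcal D(\bar\theta)$ is invertible. They can be ordered so that the Jacobian of the first $p$ readings in the last $p$ coordinates of $e$ is also invertible.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ident}.\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Assign a neighborhood to each model of $\mathcal P$. There is a finite list of models, and a procedure with $\Oh(\log(1/\delta))$ one-point queries in a small ball around $K_0$, with the following property. With probability at least $1-\delta/3$, it selects a listed model whose neighborhood contains $\theta^*$, up to the sign of $M$.
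\end{lemma}
\begin{proof}See Appendix~\ref{app:loc}.\end{proof}

In Theorems~\ref{thm:stab} and~\ref{thm:conv}, Assumptions~\ref{as:class} and~\ref{as:noise} hold, $m\ge2$, $n\ge3$ and $\epsilon,\delta\in(0,1/3]$. For a sufficiently large constant $c_0$, the parameters satisfy
\begin{equation}\label{eq:param}
\xi\ge\big(\log(1/\epsilon)/\delta\big)^{c_0},\qquad c_0\log(1/\delta)\le L\le\tfrac15\log_2\xi .
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}[Per-query Stability]\label{thm:stab}
There is a constant $\bar\rho<1$ such that, with probability at least $1-\delta$, every gain $G$ queried by Algorithm~\ref{alg} satisfies $G\in\mathcal G_\xi$ and $\rho(A_G)\le\bar\rho$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\noindent\textbf{Discussion:} The large costs come from short transients, so long rollouts are not needed. The proof shows that both theorems remain valid when every rollout is truncated after $\Oh(\log(\xi/\epsilon))$ steps.

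\subsection{Convergence Analysis}

\begin{theorem}[Convergence]\label{thm:conv}
With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:stab} holds and $K_{\rm out}$ is $\epsilon$-optimal. The budget of Algorithm~\ref{alg} is
\[
N_1=\Oh\big(L\log(L/\delta)\big),\qquad N_2=\Oh\Big(1+\log\frac{\log\xi}{L}+\frac{\log(1/\epsilon)}{\log\xi}\Big).
\]
If $L\ge2\log_2(1/\epsilon)$, then $N_2=nm+m(m+1)/2+1$.
\end{theorem}

\noindent\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:main}.

\noindent1) A gain of size $1/h$ magnifies the error in $Y$ by $1/h$. Cost estimates of constant relative accuracy therefore halve this error.

\noindent2) Once $Y$ is accurate, $p$ two-point queries give $p$ nearly noiseless equations for $\vartheta$.

\noindent3) The level $\xi$ may prevent $h$ from shrinking further. The noise in Lemma~\ref{lem:read}(iii) is proportional to the current error, so each further round still divides the error by a fixed power of $\xi$.

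\subsection{Lower Bounds}

An algorithm \emph{succeeds} if, on every instance in $\mathcal P$, its output is $\epsilon$-optimal with probability at least $2/3$. It succeeds \emph{in $\mathcal G_\xi$} if, with that probability, its output is $\epsilon$-optimal and all its queries lie in $\mathcal G_\xi$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n>m\ge1$ and $\mathcal X_0=\mathcal N(0,I)$. Let $\mathcal P$ satisfy Assumption~\ref{as:class} and have nonempty interior. There is a constant $c_1\ge1$ such that, for all small $\epsilon$, every successful algorithm with budget $(N_1,N_2)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $N_2<nm$, then $N_1+1\ge1/(c_1\epsilon)$.
\item[(b)] If it succeeds in $\mathcal G_\xi$ with $\xi\ge3$, then
$\log(1/\epsilon)\le c_1\log(N_1+2)+c_1N_2\big(\log\xi+\log\log(1/\epsilon)\big)$.
\item[(c)] $\log(1/\epsilon)/\log\log(1/\epsilon)\le c_1^{N_2+1}(N_1+1)$.
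\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Two-point Oracle Complexity]\label{cor:main}
In the setting of Theorem~\ref{thm:lower}, let $m\ge2$. Let $N_2^\star$ be the least $N_2$ for which some algorithm with budget $(N_1,N_2)$ succeeds in $\mathcal G_\xi$. Suppose that $\epsilon$ is small and that, for a large constant $c_2$,
\[
\xi\ge\log(1/\epsilon)^{c_2},\qquad c_2\log(1/\epsilon)\log\log(1/\epsilon)\le N_1\le\epsilon^{-1/c_2}.
\]
Then
\[
N_2^\star=\Theta\Big(1+\frac{\log(1/\epsilon)}{\log\xi}\Big),\qquad\text{and}\qquad nm\le N_2^\star\le nm+\frac{m(m+1)}2+1\quad\text{if }\xi\ge\epsilon^{-11}.
\]
If instead $N_1$ is a sufficiently large constant and $\xi\ge\epsilon^{-11}$, then $N_2^\star=\Theta(\log\log(1/\epsilon))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:conv} with $\delta=1/3$ and $L=\min\{\frac15\log_2\xi,\,2\log_2(1/\epsilon)\}$, and then Theorem~\ref{thm:lower}(a) and (b). For the last claim, run the algorithm at level $\epsilon^{-11}$ with constant $L$, and use Theorem~\ref{thm:lower}(c).
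\end{proof}

\noindent\textbf{Discussion:} These results confirm the premise of \cite{toso}: one-point queries lower the two-point count, here from $\log\log(1/\epsilon)$ to a constant. They also give its limit. For sampled costs and the one-point budgets above, the rate $\Oh(\log(1/\epsilon)^\beta)$ is attainable if and only if $\log\xi\gtrsim\log(1/\epsilon)^{1-\beta}$. In particular, it is unattainable in a fixed sublevel set.

\begin{remark}
The second input is necessary. When $m=1$, the characteristic polynomial is an invertible affine function of the gain, so gains with $\rho(A_K)\le\bar\rho<1$ have bounded cost. For $n\ge2$, Theorem~\ref{thm:lower}(b) then forces $N_2\gtrsim\log(1/\epsilon)/\log\log(1/\epsilon)$ on every algorithm with a fixed stability margin and polylogarithmic $N_1$.
\end{remark}

\section{An Illustrative Example}

Both mechanisms can be checked by hand when $B=I_3$. Let $A=\hat A+hE$ and $G=\hat A+vg^\top/h$ with $v\perp g$. As $h\to0$, the characteristic polynomial of $A_G=hE-vg^\top/h$ tends to $z(z^2+g^\top Ev)$. A model error of order $h$ thus moves the poles by an amount of order one. This is the signal used by the one-point queries.

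When $E=0$, the state vanishes after two steps and
\[
x_0^\top P_Gx_0=h^{-2}(g^\top x_0)^2\,v^\top(R+Q+A^\top RA)v+\Oh(h^{-1}\|x_0\|^2).
\]
A one-point query observes the weights multiplied by the random factor $(g^\top x_0)^2$. A two-point query with two choices of $v$ cancels this factor up to an error of order $h$.

\section{Conclusions and Future Work}

For multi-input LQR, the number of two-point queries need not grow with the accuracy. We located that number to within an additive $m(m+1)/2+1$, and we found its order under a bound on the cost of the queries. The count $p$ is explicit. The other constants come from compactness arguments, and we do not claim that they, or the running time, are polynomial in the dimension. Such bounds remain open, as do the exact threshold between $d$ and $p$ and the case $n=m=2$.

\appendix

\section{Auxiliary Definitions and Results}\label{app:aux}

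Fix an instance with $m\ge2$ and $n\ge3$, and a matrix $V\in\R^{m\times2}$ of rank two. Call $F_0\in\mathcal K$ \emph{admissible} if $(A_{F_0},BV)$ is controllable. Heymann's lemma \cite{heymann} states that, if $(A,B)$ is controllable and $Bv\ne0$, then $(A_F,Bv)$ is controllable for some $F$. Controllability of $(A_{F_0},BV)$ therefore fails only on a proper algebraic set, and the admissible gains are open and dense in $\mathcal K$.

For admissible $F_0$, the \emph{two-input system} is the plant with inputs restricted to $u\in-F_0x+\ran V$. A unit vector $g$ is \emph{regular} if $g^\top BV\ne0$ and this system can reach every point of $g^\perp$ from the origin without leaving $g^\perp$.

\begin{lemma}\label{lem:probe}
The regular directions are open and dense in the sphere. Each has a probe $(g,F,v)$ with $v\in\ran V$, $\ran(F-F_0)\subseteq\ran V$ and $\spn\{A_F^iBv:i\ge0\}=g^\perp$.
\end{lemma}
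\begin{proof}
If $g^\top BV\ne0$, choose $v,v'\in\ran V$, rationally in $g$, with $v\neq0$, $g^\top Bv=0$ and $g^\top Bv'=1$. The gain $F_1=F_0+v'g^\top A_{F_0}$ satisfies $g^\top A_{F_1}=0$. The trajectories that stay in $g^\perp$ are exactly those of
\begin{equation}\label{eq:sub}
X^+=A_{F_1}X+Bvw,\qquad u=-F_1X+vw .
\end{equation}
Regularity means that the controllability matrix of \eqref{eq:sub} has its largest possible rank, $n-1$. This is the nonvanishing of a rational function of $g$, so it suffices to exhibit one regular direction.

By feedback and changes of basis, the two-input system becomes two shift registers \cite{brunovsky}. That is, $(x^i_l)^+=x^i_{l+1}$ for $l<n_i$ and $(x^i_{n_i})^+=u_i$, for $i=1,2$. The constraint $x^1_{n_1}=x^2_1$ determines $u_1$ and joins the registers into a single register of length $n-1$, driven by $u_2$. That register is controllable, so the normal of the constraint is regular.

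For regular $g$, the stage cost $X^\top QX+u^\top Ru$ is positive definite in $(X,w)$. Let $w=-l^\top X$ be the optimal feedback for \eqref{eq:sub}, let $S_0$ be its value matrix, and set $F=F_1+vl^\top$. Then $g^\top A_F=0$ and $A_F$ is stable. Completing the square and using \eqref{eq:riccati} gives \eqref{eq:match} with $S=(S_0-P^*)/c^*$. Feedback does not change the reachable space, which proves the last claim.
\end{proof}

For such a probe, write $\mathcal Z=\{(X,-FX+vw):X\perp g,\ w\in\R\}$. Note that $g^\top M$ vanishes on $\mathcal Z$.

\begin{lemma}\label{lem:rigid}
Let $E=[E_A\ E_B]\in\R^{n\times(n+m)}$. Suppose that for every $V$ there are an admissible $F_0$ and a dense set of regular $g$ for which $g^\top E$ vanishes on $\mathcal Z$. Then $E\in\spn\{[I\ 0],M\}$.
\end{lemma}
\begin{proof}
Fix $v_0\ne0$ and a unit vector $g_0\perp Bv_0$ with $g_0^\top B\ne0$. Take $V=[v_0\ \ B^\top g_0]$ and let $g\to g_0$ within the dense set. The line spanned by $v$ tends to the line spanned by $v_0$, so $g_0^\top E_Bv_0=0$. Since $m\ge2$, such $g_0$ are dense among the unit vectors orthogonal to $Bv_0$. Thus $E_Bv_0$ is a multiple of $Bv_0$ for every $v_0$. As $B$ is injective, $E_B=\alpha_1B$ for some scalar $\alpha_1$.

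Now $g^\top(E-\alpha_1M)$ vanishes on $\mathcal Z$, so $g^\top(E_A-\alpha_1A)$ vanishes on $g^\perp$. A dense set of directions thus consists of left eigenvectors of $E_A-\alpha_1A$. This matrix is therefore a multiple of $I$.
\end{proof}

\section{Proof of Lemma~\ref{lem:read}}\label{app:read}

\noindent\textbf{Rescaling.} Let $T=gg^\top+h\Pi$, so that $TD=hI$, and let $\tilde A'=\tilde A+fk^\top$. By construction $g^\top\hat MZ=0$ and $g^\top\hat Ma=h\mu$. Hence $T\hat MZ=h\tilde A$ and $T\hat MZ'=h\tilde A'$. The true dynamics can be written as
\[
M^*=\alpha_0'[I\ 0]+\alpha_1'\hat M+h\alpha_1^*E,\qquad\alpha_1'=\alpha_1^*/\hat\alpha_1,\quad\alpha_0'=\alpha_0^*-\alpha_1'\hat\alpha_0 .
\]
In the coordinates $Tx$, the true closed loop is therefore
\begin{equation}\label{eq:loop}
\mathcal A:=TA_GT^{-1}=h^{-1}TM^*Z=\alpha_0'I+\alpha_1'\tilde A+\alpha_1^*TEZ .
\end{equation}
The same formula with $\tilde A'$ and $Z'$ gives the closed loop $\mathcal A'$ of $G'$. The right-hand sides contain no negative power of $h$.

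\medskip\noindent\textbf{The base point.} Take $(\hat\theta,e,h)=(\bar\theta,0,0)$ and write a state as $X+\sigma g$ with $X\perp g$. Then $Z$ maps this state to $(X,-FX-v\sigma)$, the matrix $\tilde A$ is stable, and \eqref{eq:match} gives $\hat P=\Pi S\Pi+jgg^\top$. By polarizing \eqref{eq:match}, the fraction in \eqref{eq:twin} has numerator $-jg$ and denominator $j(1+\mu^2)$. Thus $k=2g/(1+\mu^2)$, and the loop $(\tilde A',Z')$ is
\begin{equation}\label{eq:limit}
\zeta=(X,-FX-tv\sigma),\quad X^+=\bar M\zeta,\quad\sigma^+=\lambda\sigma,\qquad(t,\lambda)=\Big(\frac{\mu^2-1}{\mu^2+1},\frac{2\mu}{\mu^2+1}\Big).
\end{equation}
The loop $(\tilde A,Z)$ has the same form with $(t,\lambda)=(1,0)$. Both are block triangular, and both are stable because $|\lambda|<1$.

Near the base point, $\mathcal A$ and $\mathcal A'$ are consequently analytic in $(\hat\theta,e,h)$ and uniformly exponentially stable. The solution of $\tilde P=Z^\top W^*Z+\mathcal A^\top\tilde P\mathcal A$ and its primed analogue $\tilde P'$ are also analytic. Here $W^*$ is a known function of $(\hat\theta,e)$. Define
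\[
J=g^\top\tilde Pg\big|_{h=0},\qquad J'=g^\top\tilde P'g\big|_{h=0},\qquad\Gamma(\hat\theta,e)=J'/J-1 .
\]
At the base point, $J=j>0$.

\medskip\noindent\textbf{Equal costs.} Write the fraction in \eqref{eq:twin} as $l/s$, so that $k=-2l/s$. Then
\[
Z'^\top\hat WZ'+\tilde A'^\top\hat P\tilde A'=\hat P+lk^\top+kl^\top+skk^\top=\hat P .
\]
So $\tilde P'=\tilde P$ at $e=0$, for all $\hat\theta$ and $h$, and in particular $\Gamma(\hat\theta,0)=0$. By analyticity, $\tilde P'-\tilde P$ is $\Oh(\|e\|)$, and it differs from its value at $h=0$ by $\Oh(h\|e\|)$.

\medskip\noindent\textbf{The answers.} Along the true trajectory, $\zeta_\tau=h^{-1}ZTx_\tau$. By \eqref{eq:excess},
\[
y=x_0^\top P^*x_0+c^*h^{-2}(Tx_0)^\top\tilde P\,Tx_0,
\]
and similarly for $y'$. Together with \eqref{eq:loop}, this gives (i). Since $Tx_0=(g^\top x_0)g+h\Pi x_0$,
\[
\frac{h^2y}{c^*}=J(g^\top x_0)^2+\Oh(h\|x_0\|^2),\qquad
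\frac{h^2(y'-y)}{c^*}=(J'-J)(g^\top x_0)^2+\Oh(h\|e\|\|x_0\|^2).
\]
Dividing gives (iii). Taking expectations before dividing gives (ii), because $g^\top\Sigma g\gtrsim1$.\qed

\section{Proof of Lemma~\ref{lem:ident}}\label{app:ident}

We drop the bars from the reference model. Let $(E,\dot\alpha_0,\dot\alpha_1,\dot K,\dot H)$, with $E\in\mathcal Y$ and $\tr\dot H=0$, be a direction in which every reading has zero derivative at $(\bar\theta,0)$. We show that this direction is zero. It follows that $q$ of the derivatives form an invertible matrix. Its last $p$ columns are independent, so they contain an invertible $p\times p$ submatrix.

Take any $V$, any admissible $F_0$ and any regular $g$, with the probe of Lemma~\ref{lem:probe}. By \eqref{eq:loop} and \eqref{eq:limit}, at $\hat\theta=\bar\theta$ and $h=0$ the perturbed loop is
\[
\zeta=(X,-FX-tv\sigma),\qquad X^+=\alpha_0X+\alpha_1M\zeta,\qquad\sigma^+=(\alpha_0+\alpha_1\lambda)\sigma+\alpha_1g^\top E\zeta,
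\]
started from $X=0$ and $\sigma=1$. Let $J(t,\lambda)$ be its cost and $\dot J(t,\lambda)$ the derivative in our direction. Without perturbation, $J=j$ on the circle $t^2+\lambda^2=1$, $t\neq0$. As $\mu$ varies, $(t,\lambda)$ covers this set except for $(1,0)$. The hypothesis therefore says that $\dot J(t,\lambda)=\dot J(1,0)$ on the whole set.

\medskip\noindent\textbf{Step 1: a formula for $\dot J$.} Let $\gamma_0=(0,-v)$ and $\gamma_i=(-A_F^{i-1}Bv,\ FA_F^{i-1}Bv)$ for $i\ge1$. This is the impulse response from $t\sigma$ to $\zeta$, and it spans $\mathcal Z$ by Lemma~\ref{lem:probe}.

When only $E$ varies, \eqref{eq:match} gives $J=jt^2\sum_\tau\sigma_\tau^2$. The unperturbed signals are $\sigma_\tau=\lambda^\tau$ and $\zeta_\tau=t\sum_{i\le\tau}\lambda^{\tau-i}\gamma_i$. Moreover $\dot\sigma_0=0$ and $\dot\sigma_{\tau+1}=\lambda\dot\sigma_\tau+g^\top E\zeta_\tau$. Hence
\[
\sum_\tau\lambda^\tau\dot\sigma_\tau=\frac{\lambda}{1-\lambda^2}\sum_\tau\lambda^\tau g^\top E\zeta_\tau=\frac{\lambda t}{(1-\lambda^2)^2}\sum_i\lambda^ig^\top E\gamma_i .
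\]
When $E=0$, Parseval's identity gives $J=t^2\int\Phi(z)\,|z-\alpha_0-\alpha_1\lambda|^{-2}$, where the integral is the average over $|z|=1$. Here $\Phi$ is the weighted squared frequency response from $t\sigma$ to $\zeta$. It is smooth, satisfies $\Phi(\bar z)=\Phi(z)$, and does not depend on $(t,\lambda)$. By \eqref{eq:match}, $\Phi\equiv j$ at the reference. Using $t^2=1-\lambda^2$, we obtain
\begin{equation}\label{eq:Jdot}
\dot J(t,\lambda)=\frac{2j\lambda}{t}\sum_i\lambda^ig^\top E\gamma_i+\frac{2j\lambda(\dot\alpha_0+\dot\alpha_1\lambda)}{1-\lambda^2}+\int\dot\Phi(z)\frac{1-\lambda^2}{|z-\lambda|^2}.
\end{equation}

\noindent\textbf{Step 2: the dynamics.} The first term of \eqref{eq:Jdot} is odd in $t$ and the others are even. The first term therefore vanishes for all $\lambda$, so $g^\top E$ vanishes on $\mathcal Z$. Lemma~\ref{lem:rigid} and $E\in\mathcal Y$ give $E=0$. The third term is bounded, so letting $\lambda\to\pm1$ gives $\dot\alpha_0=\dot\alpha_1=0$.

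The third term is now constant in $\lambda$. It equals $\phi_0+2\sum_{i\ge1}\phi_i\lambda^i$, where the $\phi_i$ are the Fourier coefficients of $\dot\Phi$. Thus $\dot\Phi$ is constant. With $\gamma(z)=\sum_i\gamma_iz^{-i}$, this says that for some real number $c(g)$,
\begin{equation}\label{eq:cg}
\gamma(z)^{\mathsf H}\dot W\gamma(z)=c(g)\,\gamma(z)^{\mathsf H}W\gamma(z)\qquad\text{for all }|z|=1 .
\end{equation}

\noindent\textbf{Step 3: $c(g)$ does not depend on $g$.} For $|z|=1$, let $x_1,x_2$ be the columns of $(zI-A_{F_0})^{-1}BV$. Let $\zeta_i=(x_i,-F_0x_i+V_i)$, where $V_i$ is the $i$th column of $V$, and let $N(z)=[\zeta_1\ \zeta_2]$. The matrix $N^{\mathsf H}WN$ is positive definite. Indeed, a vector $(x,u)\in\ran N$ with $u=-Kx$ satisfies $zx=A_Kx$, and so it is zero.

The vector $\zeta=(g^\top x_2)\zeta_1-(g^\top x_1)\zeta_2$ is a sinusoidal trajectory of the two-input system with $g^\top x=0$. It is therefore a multiple of $\gamma(z)$. Define the real quadratic forms $\psi_z(g)=\zeta^{\mathsf H}W\zeta$ and $\dot\psi_z(g)=\zeta^{\mathsf H}\dot W\zeta$. By \eqref{eq:cg} and the density of regular directions,
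\begin{equation}\label{eq:poly}
\dot\psi_1\psi_z=\dot\psi_z\psi_1\qquad\text{as polynomials in }g .
\end{equation}

The form $\psi_z$ is positive semidefinite, and its rank is that of the real-linear map $g\mapsto(g^\top x_1,g^\top x_2)\in\mathbb C^2$. For $z=1$ this rank is two. For nonreal $z$ it is at least three. Otherwise the complex span of $x_1,x_2$ would be closed under conjugation. Every $x$ in it would then have both $(zI-A_{F_0})x$ and $(\bar zI-A_{F_0})x$ in the complex range of $BV$. The span would equal that range and be $A_{F_0}$-invariant, which contradicts controllability because $n\ge3$.

A semidefinite form of rank two is irreducible over $\R$. By the rank count, $\psi_1$ does not divide $\psi_z$ for nonreal $z$. So \eqref{eq:poly} gives $\dot\psi_1=c\psi_1$ for a constant $c$, and then $\dot\psi_z=c\psi_z$. A real subspace of $\mathbb C^2$ of dimension at least three meets every complex line nontrivially. Hence
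\begin{equation}\label{eq:popov}
N(z)^{\mathsf H}\dot WN(z)=c\,N(z)^{\mathsf H}WN(z)
\end{equation}
for nonreal $z$, and by continuity for all $|z|=1$. The constant $c$ may depend on $F_0$ and $V$.

\medskip\noindent\textbf{Step 4: the gain and the weight.} Let $F_0\to K$ through admissible gains. Then $N^{\mathsf H}WN\to V^\top HV\succ0$, so $c$ converges. In the limit, \eqref{eq:popov} reads
\[
V^\top\dot HV+U(z)+U(z)^{\mathsf H}=c\,V^\top HV,\qquad U(z)=V^\top H\dot K(zI-A_K)^{-1}BV .
\]
Comparing Fourier coefficients gives $V^\top\dot HV=cV^\top HV$ and $V^\top H\dot KA_K^iBV=0$ for all $i\ge0$. Any two input vectors lie in the range of some $V$. Hence $\dot H$ is a multiple of $H$, and $\tr\dot H=0$ gives $\dot H=0$. Likewise $\dot KA_K^iB=0$ for all $i$, and controllability gives $\dot K=0$.\qed

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

By compactness, some closed ball $\mathcal B$ around $K_0$ stabilizes every instance. Consider two instances, each with its own $\Sigma\succ0$, whose costs $C$ and $C'$ agree on $\mathcal B$. We first show that their models agree up to the sign of $M$.

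Both costs are rational functions, so they agree on $\mathcal K\cap\mathcal K'$. Each tends to infinity at the boundary of its stabilizing set. Each stabilizing set is connected, since it is the image under $(X,U)\mapsto UX^{-1}$ of the convex set
\[
\left\{(X,U):\begin{bmatrix}X&AX-BU\\(AX-BU)^\top&X\end{bmatrix}\succ0\right\}.
\]
It follows that $\mathcal K=\mathcal K'$, and that the optimal gains coincide. By \eqref{eq:excess}, the quadratic term of $C(K^*+vl^\top)$ is $v^\top H^*v$ times a positive definite form in $l$. The matrices $H^*$ of the two instances are therefore proportional.

For any $V$, take $F_0$ admissible and $g$ regular for both instances, with the probe of the first. The line $F+svg^\top$ lies in $\mathcal K=\mathcal K'$. Along it, the characteristic polynomial of the second closed loop is affine in $s$ and has bounded coefficients, so it is constant. This means $g^\top(zI-A_F')^{-1}B'v\equiv0$. Thus $\mathcal R=\spn\{(A_F')^iB'v:i\ge0\}$ lies in $g^\perp$.

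From a state $X\in\mathcal R$, the second two-input system stays in $g^\perp$ only under inputs $-FX+vw$, and these keep it in $\mathcal R$. Regularity gives $\mathcal R=g^\perp$, so $g^\top M'$ vanishes on $\mathcal Z$. Lemma~\ref{lem:rigid} yields $A'_K=\alpha_0I+\alpha_1A_K$ for all $K$. Placing all poles at a real number $\lambda$ shows that $|\lambda|<1$ if and only if $|\alpha_0+\alpha_1\lambda|<1$. Hence $\alpha_0=0$ and $\alpha_1=\pm1$, as claimed.

Now cover the compact set of models by finitely many of the assigned neighborhoods, and let $s_0$ be a Lebesgue number of this cover. Call $(A,B,Q,R,\Sigma)$ a candidate if the instance lies in $\mathcal P$ and $(8\nu^2)^{-1}I\preceq\Sigma\preceq\sqrt\nu I$. The pairs of candidates whose models are at least $s_0/3$ apart, for both signs, form a compact set. Each such pair has different costs at some gain in $\mathcal B$. So there are finitely many gains in $\mathcal B$ and a number $s_1>0$ such that every such pair differs by more than $2s_1$ at one of these gains.

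Estimate the costs of these gains to accuracy $s_1$, and select a candidate that matches the estimates to within $s_1$. Its model is within $s_0/3$ of $\theta^*$, up to sign. Return a listed model whose neighborhood contains all models that close to the candidate's.

For the estimates we use the median of means, which attains accuracy $s$ with probability $1-\delta'$ from $\Oh((1+\mathrm{Var}/s^2)\log(1/\delta'))$ samples \cite{lugosi}. The variances are bounded by Assumption~\ref{as:noise}.\qed

\section{Proof of Theorems~\ref{thm:stab} and~\ref{thm:conv}}\label{app:main}

Fix a reference with its $q$ twin pairs, and let $\Gamma=(\Gamma_1,\dots,\Gamma_q)$. By Lemmas~\ref{lem:read} and~\ref{lem:ident}, on a neighborhood of $(\bar\theta,0)$ we have $\|\mathcal D(\hat\theta)^{-1}\|\lesssim1$ and
\begin{equation}\label{eq:taylor}
\|\mathcal D(\hat\theta)^{-1}\Gamma(\hat\theta,e)-e\|\lesssim\|e\|^2 .
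\end{equation}
On a possibly smaller neighborhood, $u\mapsto(\Gamma_i(\hat\theta,(0,u)))_{i\le p}$ is uniformly bi-Lipschitz. Choose $\kappa$ small relative to these neighborhoods and constants, and assign to $\bar\theta$ the ball of radius $\kappa^3$. Lemma~\ref{lem:loc} leaves finitely many references, so all constants are uniform over $\mathcal P$.

\medskip\noindent\textbf{Induction.} Suppose that the localization and all mean estimates succeed, and that every two-point draw meets the condition in Lemma~\ref{lem:read}(iii). We show that $\|e\|\le\kappa$ throughout. This keeps $\|\hat\theta-\bar\theta\|\le2\kappa$, so the lemmas apply at every step. The bound holds initially, since $h=\kappa^2$ and $\|\theta^*-\bar\theta\|\le\kappa^3$.

In the first loop, Lemma~\ref{lem:read}(ii) and \eqref{eq:taylor} bound the error after the Newton step by $\Oh(\kappa^2+h)\le\kappa/2$. Halving $h$ at most doubles it. When the loop ends, $\|Y^*-\hat Y\|\le\kappa4^{-L}$.

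At line 7 we thus have $\|E\|\le\kappa h$, and $h=2^{-L}$ is smaller than any required constant by \eqref{eq:param}. The true value of $u$ has residuals $\Oh(h^{3/4})$ in line 8. The bi-Lipschitz bound then gives $\|e\|\lesssim h^{3/4}$ after the update. So the second loop starts with
\[
\|e\|\le\eta\le h^{1/2}.
\]
Under this bound, Lemma~\ref{lem:read}(iii) and \eqref{eq:taylor} show that the Newton step leaves an error $\Oh(\eta^2+\eta h^{3/4})\le\eta h^{3/10}$. Changing the scale to $h'\ge h^{6/5}$ multiplies the error by at most $h^{-1/5}$. The new error is at most $\eta'=\eta h^{1/10}$, and $\eta'\le h^{3/5}\le(h')^{1/2}$. The bound is therefore preserved.

At termination, $\|\hat K-K^*\|\le\eta\le\min\{\epsilon,2^{-L/2}\}$. So $\hat K$ is stabilizing, and its excess cost is $\Oh(\eta^2)\le\epsilon$.

Every twin pair is queried at a scale $h\ge\xi^{-2/5}$. By Lemma~\ref{lem:read}(i), its gains have cost $\Oh(\xi^{4/5})\le\xi$ and spectral radius at most $\bar\rho$. The gains in $\mathcal B$ have bounded cost and a uniform margin by compactness.

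\medskip\noindent\textbf{Counts and probabilities.} The first loop has $\Oh(L)$ rounds. Every answer $y$ satisfies $\E y^2\lesssim\|P_G\|^2\lesssim(\E y)^2$. So $\Oh(\log(L/\delta))$ queries per estimate make the total failure probability of this loop at most $\delta/3$.

The second loop takes $\Oh(1+\log(\log\xi/L))$ rounds to reach $h=\xi^{-1/5}$. It then takes at most $\lceil50\log(1/\epsilon)/\log\xi\rceil$ further rounds. It is skipped when $L\ge2\log_2(1/\epsilon)$. This proves the stated budgets.

By Assumption~\ref{as:noise}, a two-point draw violates its condition with probability at most
\[
\Pr(\|x_0\|^2>h^{-1/12})+\Pr(|g^\top x_0|<h^{1/12})\le2\nu h^{1/12}.
\]
The sum over all draws is $\Oh(2^{-L/12}+\xi^{-1/60}\log(1/\epsilon))$, which is at most $\delta/3$ by \eqref{eq:param}. A union bound over the first failure proves both theorems.

\medskip\noindent\textbf{Truncation.} Every rollout cost is $\gtrsim\|x_0\|^2$. By Lemma~\ref{lem:read}(i), stopping a rollout at time $\tau$ causes a relative error $\Oh(h^{-4}\bar\rho^{\,2\tau})$. A horizon of order $\log(\xi/\epsilon)$ makes this smaller than $\epsilon h$, which is within every tolerance used above. The same horizon makes the bias in Lemma~\ref{lem:loc} smaller than $s_1/2$.\qed

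\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Two families of instances}

Take an interior point of $\mathcal P$ at which $A$ is invertible. Then $A_{K^*}$ is invertible, since $A=(I+BR^{-1}B^\top P^*)A_{K^*}$. For fixed $(A,B)$, the Riccati equation gives $Q$ as a smooth function of $(P^*,R)$, so we may perturb $(P^*,R)$ freely. Perturb $R$ so that $R^{-1}B^\top P^*B$ has distinct eigenvalues. Differentiating $RK^*=B^\top P^*A_{K^*}$ gives
\[
H^*\dot K=(B^\top\dot P-\dot RR^{-1}B^\top P^*)A_{K^*}.
\]
The factor in parentheses takes every value $\Xi\in\R^{m\times n}$. To see this, use input coordinates in which $R=I$ and $B^\top P^*B$ is diagonal. Its diagonal entries are distinct, so some symmetric $\dot R$ makes $(\Xi+\dot RB^\top P^*)B$ symmetric. Since $B$ is injective, $\Xi+\dot RB^\top P^*$ then equals $B^\top\dot P$ for some symmetric $\dot P$.

The derivative of $(Q,R)\mapsto K^*$ is therefore onto. We use two affine families through this point, each indexed by $w$ in a small cube.
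\begin{itemize}
\item In Family I, the pair $(A,B)$ is fixed, $w\in\R^d$, and $w\mapsto K^*$ is bi-Lipschitz.
\item In Family II, $w$ consists of all free entries of $(A,B,Q,R)$.
\end{itemize}
By \eqref{eq:excess}, an $\epsilon$-optimal gain is within $\Oh(\sqrt\epsilon)$ of $K^*$.

In Family I the set $\mathcal K$ is known, so we may assume that all queries are stabilizing. Write $x_0=\sqrt\chi\,\omega$, where $\chi\sim\chi^2_n$ is independent of the unit vector $\omega$. An answer equals $\chi\ell(w)$, where $\ell(w)=\omega^\top P_K(w)\omega$ is positive and affine in $w$. The derivatives of $Q$ and $R$ are bounded by multiples of $Q$ and $R$ in the semidefinite order. Hence, uniformly in $K$ and $\omega$,
\begin{equation}\label{eq:score}
\|\nabla\log\ell(w)\|\lesssim1 .
\end{equation}

\subsection{Part (a)}

We adapt the van Trees argument \cite{gill}. Give Family I a $C^1$ prior density $\pi$ supported in its cube, and reveal $\omega$ after every query. Query $i$ then returns $y_i=\chi_i\ell_i(w)$. A two-point query also returns the exact ratio $r_i=\ell_i'(w)/\ell_i(w)$.

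We claim that the posterior lives on an affine subspace $\mathcal V$ of dimension at least $d-N_2$, with density proportional to
\[
\varphi(w)=\pi(w)\prod_i\ell_i(w)^{-n/2}\exp\Big(-\frac{y_i}{2\ell_i(w)}\Big)\prod_{i\in\mathcal I}\ell_i(w),\qquad|\mathcal I|\le N_2 .
\]
This follows by induction. Observing $y_i$ multiplies the density by its likelihood. A ratio that is constant on the current subspace changes nothing. Any other ratio restricts $w$ to the hyperplane $\ell_i'=r_i\ell_i$ of that subspace. On this hyperplane the gradient of the ratio is $(\nabla\ell_i'-r_i\nabla\ell_i)/\ell_i$, with a constant nonzero numerator. By the coarea formula, conditioning multiplies the density by $\ell_i$.

If $N_2<d$, choose a unit vector $u$ parallel to $\mathcal V$. The posterior density of $u^\top w$ is bounded by its total variation, and hence by
\[
\frac{\int_{\mathcal V}|\partial_u\varphi|}{\int_{\mathcal V}\varphi}\le\E\big[\|\nabla\log\varphi(w)\|\ \big|\ \text{observations}\big].
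\]
The set of $w$ for which the output is $\epsilon$-optimal has diameter $\Oh(\sqrt\epsilon)$. So the success probability is $\Oh(\sqrt\epsilon\,\E\|\nabla\log\varphi(w)\|)$. At the true parameter,
\[
\nabla\log\varphi=\nabla\log\pi+\sum_i\frac{\chi_i-n}2\nabla\log\ell_i+\sum_{i\in\mathcal I}\nabla\log\ell_i .
\]
Given $w$, the middle sum is a martingale with at most $N_1+d$ terms. By \eqref{eq:score}, $\E\|\nabla\log\varphi\|\lesssim\sqrt{N_1+1}$. Thus $2/3\lesssim\sqrt{\epsilon(N_1+1)}$, which is (a).

\subsection{The information in one query}

Now let $w$ be uniform on the cube of either family. Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. We use three standard facts. The first is from \cite{bg}; for the others see \cite{pw}.
\begin{enumerate}
\item[(F1)] A nonzero polynomial $\phi$ of degree at most $l$ satisfies $\Pr(|\phi(w)|\le s\max|\phi|)\le4\dim(w)\,s^{1/l}$, where the maximum is over the cube.
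\item[(F2)] Let $U(w,\mathcal H)\ge0$ have an exponential tail under the prior of $w$, uniformly over fixed values of $\mathcal H$. Then $\E U\lesssim1+\mathsf I(w;\mathcal H)$, by the Donsker--Varadhan inequality.
\item[(F3)] An integer random variable $U$ has entropy at most $\log(1+\E|U|)+\Oh(1)$.
\end{enumerate}
In both families, some entry of $K^*$ has a partial derivative bounded away from zero. A fixed gain is therefore $\epsilon$-optimal with prior probability $\Oh(\sqrt\epsilon)$. By Fano's inequality, the total information $I_{\rm tot}$ collected by a successful algorithm satisfies, for small $\epsilon$,
\begin{equation}\label{eq:fano}
I_{\rm tot}\ge\tfrac14\log(1/\epsilon).
\end{equation}

Let $a_K=\lceil\log(1+\|P_K\|)\rceil$ if $K$ is stabilizing, and let $a_K=0$ otherwise.

\begin{lemma}\label{lem:info}
Let the history $\mathcal H$ determine the next query, and let $I_0=\mathsf I(w;\mathcal H)<\infty$. A one-point query $K$ adds $\Oh(\log(2+\E a_K))$ information. A two-point query $(K,K')$ adds $\Oh(\E a_K+\E a_{K'}+\log(2+I_0))$.
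\end{lemma}
\begin{proof}
Reveal $a_K$ and, for a pair, $a_{K'}$. Their entropy is bounded by (F3). A finite one-point answer $y$ has mean at most $n\exp(a_K)$. Given $w$, it equals $\|P_K\|\chi_1^2$ plus an independent variable. Its entropy is therefore at most $a_K+\Oh(1)$ when $w$ is unknown, and at least $a_K-\Oh(1)$ given $w$. This proves the first claim. It also covers pairs in which some gain is not stabilizing.

Suppose both gains are stabilizing, and put $P=P_K$ and $\Delta=P_{K'}-P_K$. By Cramer's rule, $\|\Delta\|_F^2$ is a ratio of polynomials in $w$ of bounded degree, which are determined by $\mathcal H$. If the numerator is identically zero, the query is a one-point query. Otherwise reveal $l=\lceil\log\|\Delta\|_F\rceil$. By (F1), $l$ differs from an integer determined by $\mathcal H$ by a variable with an exponential tail under the prior. By (F2) and (F3), revealing $l$ adds $\Oh(\log(2+I_0))$.

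It remains to bound the information in $(y,r)$, where $r=x_0^\top\Delta x_0/x_0^\top Px_0$. Let $\Xi=P^{-1/2}\Delta P^{-1/2}$, and let $s$ be the difference of its extreme eigenvalues. We first show that
\begin{equation}\label{eq:spread}
s\gtrsim\|\Delta\|/\|P\|^2 .
\end{equation}
Since $n>m$, some unit vector $x$ satisfies $Kx=K'x$. From $x$, both gains incur the same stage cost and reach the same state $x_+$. So $x^\top\Delta x=x_+^\top\Delta x_+$. Put $v_0=x^\top Px$ and $v_1=x_+^\top Px_+$. Then $\mu_0v_0=\mu_1v_1$ for some $\mu_0,\mu_1$ between the extreme eigenvalues of $\Xi$. Hence $|\mu_0|(v_0-v_1)\le sv_1$, and
\[
\|\Xi\|\le|\mu_0|+s\le\frac{sv_0}{v_0-v_1}\le\frac{s\|P\|}{\lambda_{\min}(Q)} .
\]
This proves \eqref{eq:spread}.

Next, $r=\omega^\top\Xi\omega$, where $\omega$ is now the direction of $P^{1/2}x_0$. Its density with respect to the uniform law on the sphere is at most $(\|P\|\|P^{-1}\|)^{n/2}\lesssim\|P\|^{n/2}$. Under the uniform law, condition on the components of $\omega$ orthogonal to the two extreme eigenvectors. Then $r$ is a constant plus $s\varrho^2\cos^2\phi$. Here $\phi$ is a uniform angle, and $\varrho$ is the length of the remaining component.

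The density of $\cos^2\phi$ lies in $L^{3/2}$, and $\E\varrho^{-2/3}<\infty$. So the density $\varphi_r$ of $r$ given $w$ satisfies $\|\varphi_r\|_{3/2}\lesssim\|P\|^{n/2}s^{-1/3}$. Jensen's inequality and \eqref{eq:spread} give
\[
\mathsf h(\varphi_r)\ge-3\log\|\varphi_r\|_{3/2}\ge l-\Oh(a_K).
\]
Given $w$ and the direction of $x_0$, the value $r$ is fixed and $y$ is a multiple of $\chi_n^2$ with coefficient at least $\lambda_{\min}(Q)$. The entropy of $(y,r)$ given $w$ is therefore at least $l-\Oh(a_K)$. When $w$ is unknown it is at most $l+a_K+\Oh(1)$, because $|r|\lesssim\exp(l)$ and $y$ has mean at most $n\exp(a_K)$. Subtracting and averaging completes the proof.
\end{proof}

\subsection{Parts (b) and (c)}

Include the random seed of the algorithm in the history. By inserting dummy queries at $K_0$, we may assume a fixed schedule: $N_2+1$ blocks of $N_1$ one-point queries, separated by single two-point queries.

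\medskip\noindent\textbf{Part (b).} Use Family I. By \eqref{eq:score}, $C(K)$ varies over the family by at most a constant factor. Stop the algorithm before it queries a gain that lies outside $\mathcal G_\xi$ for every $w$. This does not affect the success event, and it ensures $a_K\lesssim\log\xi$.

At the start, reveal the nearest point $\tilde w$ to $w$ in a grid of spacing of order $(N_1+1)^{-1/2}$ in the cube. This gives $\Oh(\log(N_1+2))$ information. By \eqref{eq:score}, the Kullback--Leibler divergence between the laws of $\chi\ell(w)$ and $\chi\ell(\tilde w)$ is $\Oh(\|w-\tilde w\|^2)$. Each one-point query therefore adds $\Oh(1/(N_1+1))$, and each block adds $\Oh(1)$. By Lemma~\ref{lem:info}, $I_{\rm tot}$ is finite and
\[
I_{\rm tot}\lesssim\log(N_1+2)+N_2\big(\log\xi+\log(2+I_{\rm tot})\big).
\]
Divide by $I_{\rm tot}$. Since $\log(2+u)/u$ is decreasing, \eqref{eq:fano} gives (b).

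\medskip\noindent\textbf{Part (c).} Use Family II. We claim that $a_K$ has an exponential tail under the prior, uniformly in $K$. Condition on $(B,Q,R)$. Stability implies $|\tr(A_K^2)|\le n$, which confines the linear function $A\mapsto\tr(ABK)$ to an interval of bounded length. So $K$ is stabilizing with probability $\Oh(1/\|K\|)$.

Cramer's rule gives $\|P_K\|\lesssim(1+\|K\|)^{2n^2}/|\phi(A)|$, where $\phi(A)=\det(I-A_K\otimes A_K)$. Along a line $A+uI$, this polynomial has degree $2n^2$ and leading coefficient $\pm1$. Its maximum on the cube is therefore $\gtrsim1$. By (F1), for $s\ge1$,
\[
\Pr\big(K\in\mathcal K,\ \|P_K\|>s\big)\lesssim\min\Big\{\frac1{1+\|K\|},\ (1+\|K\|)\,s^{-1/(2n^2)}\Big\}\le s^{-1/(4n^2)} .
\]
This proves the claim, and (F2) gives $\E a_K\lesssim1+I_0$.

By Lemma~\ref{lem:info}, $I_{\rm tot}$ is finite and each block adds $\Oh(N_1\log(2+I_{\rm tot}))$. Each two-point query multiplies $1+I_0$ by at most a constant. Hence, for a constant $c$,
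\[
1+I_{\rm tot}\le c^{N_2+1}(N_1+1)\log(2+I_{\rm tot}).
\]
Since $(1+u)/\log(2+u)$ is increasing, \eqref{eq:fano} gives (c).\qed

\end{document}
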